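# THE WORST-CASE RATE OF DAMPED VALUE ITERATION IN UNICHAIN MARKOV DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Undiscounted value iteration can oscillate, and the usual remedy is to damp it. For finite unichain problems we determine, up to constant factors, the worst-case number of damped iterations needed to reduce the error by a factor $\epsilon$. If the damping factor is fixed and every pure stationary policy has mixing time at most $\tau$, this number is of order $\tau^{4/3}\log(1/\epsilon)$, the worst case being taken over problems of all sizes. The lower bound comes from an exact travelling wave in a problem with two actions per state. Even with time-varying damping factors, halving the error can take order $\tau^{4/3}$ steps. We also find the order in terms of a hitting time $H$ and the mixing time of the best randomized maximal gain policy. The aperiodicity condition of Schweitzer and Federgruen, in quantitative form, can lower the exponent of $H$ from 2 to 4/3, but no further.

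**1. Introduction.** Consider a Markov Decision Problem (MDP) with states $\Omega=\{1,\dots,N\}$, finite action sets $K(i)$, rewards $q_i^k$ and transition probabilities $P_{ij}^k$, and let

$$Qx_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_j P_{ij}^kx_j\Big\}. \tag{1.1}$$

Schweitzer and Federgruen [10] found the necessary and sufficient condition for $Q^nx-ng^*$ to converge for all $x$, where $g^*$ is the maximal gain. In the unichain case it says that some randomized maximal gain policy is aperiodic. This condition cannot be weakened. It can be avoided, however, by Schweitzer's data transformation [9], i.e. by the *damped* scheme

$$v(n+1)=\theta v(n)+(1-\theta)Qv(n),\qquad 0<\theta<1. \tag{1.2}$$

The transformed problem has only aperiodic policies, so convergence follows from [10]. We ask how fast (1.2) converges, and how much the aperiodicity of the original problem still contributes to its speed.

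Convergence is known to be geometric [11]. In the unichain case, Federgruen, Schweitzer and Tijms [4] showed that the transformed operator is a multi-step contraction, with a modulus obtained from nonstationary products of transition matrices. When the optimal policy is unique, Morton and Wecker [6] identified the ultimate rate, and Mustafin, Sheng and Baumann [7] obtained a contraction factor that depends on $N$ and on the gaps between actions.

Bounds that are free of $N$ come from fixed point theory. The residual of (1.2) is $O(n^{-1/2})$ by Baillon and Bruck [1] and Cominetti, Soto and Vaisman [2]; see Lee and Ryu [5] for MDPs. Suppose every pure policy has mixing time at most $\tau$. The error is then $O(\tau)$ times the residual (cf. the condition number of Zurek and Chen [13], and lemma 2.2 below). This gives $O(\tau^2\log(1/\epsilon))$ iterations, the best bound in terms of $\tau$ that we can extract from earlier work. A problem with a single policy needs only $O(\tau\log(1/\epsilon))$.

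We show that neither exponent is the right one. For large $\tau$ and $\tau^{-2}\le\theta<1$, the worst-case number of iterations is within absolute constant factors of

$$\frac{\tau^{4/3}}{\theta^{1/3}(1-\theta)}\,\log\frac1\epsilon . \tag{1.3}$$

More generally, we use two parameters. A hitting time $H$ is finite exactly when the problem is unichain. A mixing time $\tau^*$ is then finite exactly when the condition of [10] holds. For fixed $\theta$, the worst-case number of iterations is of order $\log(1/\epsilon)$ times

$$H^{4/3}\ \text{ if }\tau^*\le H,\qquad (H\tau^*)^{2/3}\ \text{ if }H\le\tau^*\le H^2,\qquad H^2\ \text{ if }H^2\le\tau^*\le\infty. \tag{1.4}$$

The example explains the exponent. A time-dependent policy can follow a target around a cycle of length about $\tau$, although every stationary policy forgets its phase in $O(\tau)$ steps. Damping blurs a target of width $w$ at rate $w^{-2}$, while a process outside the target finds it at rate $w/\tau^2$. The two rates balance at $w=\tau^{2/3}$.

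§2 contains notation and preliminaries, and §3 proves the upper bound. In §4 we construct the example and its travelling wave. In §5 we derive (1.3) and (1.4), and give lower bounds for variable damping and for the policies generated by the scheme. The absolute constants are large, and we make no attempt to reduce them.

**2. Notation and preliminaries.** Let $S_P$ and $S_R$ be the sets of pure and of randomized stationary policies. A policy $f$ has transition matrix $P(f)$ and gain $g(f)$. A *subchain* is a closed irreducible set of states, and the problem is *unichain* if every $f\in S_P$ has one subchain. We write $\|x\|$ for the maximum norm and $\operatorname{sp}x=\max_ix_i-\min_ix_i$. Throughout,

$$\beta=1/(1-\theta).$$

The *damped problem* has transition probabilities $\hat P_{ij}^k=\theta\delta_{ij}+(1-\theta)P_{ij}^k$.

For a stochastic matrix $P$, let $\Delta(P)$ be the largest total variation distance between two rows. This coefficient is convex and submultiplicative, and it bounds the distance from any row to a stationary distribution. The *mixing time* is $\tau(P)=\inf\{t\ge1\mid\Delta(P^t)\le\frac12\}$. Define

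$$\tau=\max_{f\in S_P}\tau(P(f)),\qquad \tau^*=\min_{f,\,C}\ \tau(P(f)|_C), \tag{2.1}$$

where the minimum is over maximal gain policies $f\in S_R$ and their subchains $C$. In the unichain case, $\tau^*<\infty$ is condition (IV) of [10, remark 4].

For $U\subseteq\Omega$, let $t_U\ge0$ be the first epoch at which the process is in $U$. Let $h(U)$ be the maximum of $Et_U$ over all $f\in S_P$ and all initial states. Define

$$H=\max\Big\{1,\ \max_{U\subseteq\Omega}\min\{h(U),h(\Omega\setminus U)\}\Big\}. \tag{2.2}$$

In particular, $H\le\max\{1,h(\{s\})\}$ for every state $s$.

LEMMA 2.1. (a) *$H<\infty$ if and only if the problem is unichain.*

(b) *Under every policy, possibly randomized and time-dependent, $Et_U\le h(U)$. In the damped problem, $Et_U\le\beta h(U)$.*

(c) *$H\le4\tau$ and $\tau^*\le\tau$.*

PROOF. (a) We have $h(U)=\infty$ exactly when some pure policy has a nonempty closed set disjoint from $U$. If this holds for both $U$ and $\Omega\setminus U$, the two policies combine into one with two subchains. Conversely, if a pure policy has two subchains, take one of them for $U$.

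(b) Let $h(U)<\infty$. By the optimality equation for first passage problems [3], the maximal expected hitting times $z_i$ satisfy $z_i\ge1+\sum_jP_{ij}^kz_j$ for all $i\notin U$ and $k\in K(i)$. The vector $\beta z$ satisfies the same inequalities for $\hat P$. Both claims follow by optional stopping.

(c) The second inequality is immediate. Suppose that $h(U)$ and $h(\Omega\setminus U)$ both exceed $4\tau$. Let $f\in S_P$ agree outside $U$ with a policy attaining $h(U)$, and on $U$ with a policy attaining $h(\Omega\setminus U)$.

If $h(U)$ is finite and attained at $i$, then $h(U)\le\tau+\Pr_i(t_U>\tau)h(U)$, so $\Pr_i(t_U\le\tau)<\frac14$. If $h(U)=\infty$, this probability is zero for a suitable $i$. Thus some row of $P(f)^\tau$ gives $U$ mass below $\frac14$. By symmetry another row gives it mass above $\frac34$, contradicting $\Delta(P(f)^\tau)\le\frac12$. ∎

From now on the problem is unichain. Then $g^*$ is a scalar, and $v^*+g^*\mathbf 1=Qv^*$ has a solution which is unique up to an additive constant [8]. Put

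$$b_i^k=q_i^k-g^*+\sum_jP_{ij}^kv_j^*-v_i^*,\qquad \bar Qx_i=\max_k\Big\{b_i^k+\sum_jP_{ij}^kx_j\Big\},$$

so that $\max_kb_i^k=0$ for every $i$. We write $b(f)$ for the vector of expected values of $b_i^k$ under $f$. The error $e(n)=v(n)-v^*-n(1-\theta)g^*\mathbf 1$ satisfies

$$e(n+1)=\theta e(n)+(1-\theta)\bar Qe(n). \tag{2.3}$$

Hence $\max_ie(n)_i$ is nonincreasing and $\min_ie(n)_i$ is nondecreasing.

LEMMA 2.2. (a) *If $e(0)\in[0,1]^N$, then $\|\bar Qe(n)-e(n)\|\le(\pi n\theta(1-\theta))^{-1/2}$ for $n\ge1$.*

(b) *$\operatorname{sp}x\le2H\|\bar Qx-x\|$ for all $x$.*

(c) *If $\tau^*<\infty$, there is an $f^*\in S_R$ with $b(f^*)=0$ and $\tau(\hat P(f^*))\le36\beta(H+\tau^*)$.*

PROOF. (a) We use the following result of [1] and [2, theorem 1]. If $F$ is a nonexpansive self-map of a convex set of diameter 1 in a normed space, and $x_{n+1}=\theta x_n+(1-\theta)Fx_n$, then $\|Fx_n-x_n\|\le(\pi n\theta(1-\theta))^{-1/2}$. Apply it to $\bar Q$ on $[0,1]^N$.

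(b) Let $\eta=\|\bar Qx-x\|$ and $U=\{i\mid x_i\ge\frac12(\max x+\min x)\}$. If $h(U)\le H$, take $f\in S_P$ with $b(f)=0$, so that $P(f)x\le x+\eta\mathbf 1$. Start at a minimum of $x$ and stop at $t_U$ to obtain $\frac12\operatorname{sp}x\le\eta H$.

Otherwise $h(\Omega\setminus U)\le H$. A policy $f$ attaining the maxima in $\bar Qx$ has $P(f)x\ge x-\eta\mathbf 1$. Start at a maximum of $x$ and stop on leaving $U$ to obtain the same inequality.

(c) Let $f$ and $C$ attain the minimum in (2.1). The stationary mean of $b(f)\le0$ on $C$ is $g(f)-g^*=0$, so $b(f)$ vanishes on $C$. Let $f^*$ agree with $f$ on $C$ and use actions with $b_i^k=0$ elsewhere.

Since $f^*$ never leaves $C$, lemma 2.1 part (b) and (2.2) give $h(C)\le H$. Thus every row of $P(f^*)^{\lfloor4H\rfloor}$ gives $C$ mass at least $\frac34$. With $s=\lfloor4H\rfloor+2\tau^*$, it follows that $\Delta(P(f^*)^s)\le\frac14+\frac34\cdot\frac14<\frac12$.

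Next, $\hat P(f^*)^t=E\,P(f^*)^Z$, where $Z$ is binomial with parameters $t$ and $1-\theta$. For $t=\lceil8\beta s\rceil$, Chebyshev's inequality gives $\Pr(Z<2s)\le16/(9EZ)\le\frac14$. Hence $\Delta(\hat P(f^*)^t)\le\frac14+\frac14$, and $t\le36\beta(H+\tau^*)$. ∎

**3. The upper bound.** As long as the maximum of $e(n)$ stays high, the states with a high error form a moving target. We show that $f^*$ hits this target, which raises the minimum of $e(n)$. Sousi and Winkler [12] related mixing times to the hitting of moving sets of large stationary measure. Our sets may be small, and we use (2.2) and the slow variation of $e(n)$ instead.

In the next lemma, $\tau^*<\infty$ and

$$\hat P=\hat P(f^*),\qquad\hat\tau=\tau(\hat P),\qquad\hat H=\lceil\beta H\rceil.$$

LEMMA 3.1. *Let $w$ be an integer with $1\le w\le\hat H$. Let $u_0,\dots,u_n:\Omega\to[0,1]$ satisfy $\max u_0>\frac78$ and*

$$\hat Pu_{t+1}(i)\le u_t(i)\le\max_k\sum_j\hat P_{ij}^ku_{t+1}(j),\qquad i\in\Omega,\ t<n, \tag{3.1}$$

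$$\|u_t-u_{t'}\|\le\tfrac14\quad\text{whenever }|t-t'|<w. \tag{3.2}$$

*Put $G_t=\{i\mid u_t(i)\ge\frac14\}$.*

(a) *Let $\{X_t\}_{t\in\mathbb Z}$ be the stationary chain with matrix $\hat P$. For every block $I\subseteq\{0,\dots,n\}$ of $3\hat H$ consecutive epochs,*

$$\Pr(X_t\in G_t\text{ for some }t\in I)\ge w/(12\hat H).$$

(b) *If $n\ge110(\hat H/w)(\hat\tau+3\hat H)$, then $\min u_0\ge\frac18$.*

PROOF. (a) Write $I=[s-\hat H,s+2\hat H)$, and let

$$U=\{i\mid u_t(i)\ge\tfrac12\text{ for some }t\in[s,s+2\hat H)\}.$$

Start a process $Y$ of the damped problem at a maximum of $u_0$, and at each epoch $t$ use an action attaining the maximum in (3.1). Then $1-u_t(Y_t)$ is a nonnegative supermartingale starting below $\frac18$. With probability at least $\frac34$ it never exceeds $\frac12$, and $Y$ then stays in $U$ throughout $[s,s+2\hat H)$.

Counted from epoch $s$, the expected time until $Y$ is outside $U$ is therefore at least $\frac32\hat H>\beta H$. By lemma 2.1 part (b), $h(\Omega\setminus U)>H$, and so $h(U)\le H$. The same lemma and Markov's inequality give

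$$\Pr(X_r\in U\text{ for some }0\le r<2\hat H)\ge\tfrac12. \tag{3.3}$$

On this event, $u_t(X_r)\ge\frac12$ for some $r\in[0,2\hat H)$ and $t\in[s,s+2\hat H)$. Put

$$j=\lfloor(t-s-r)/w\rfloor,\qquad t'=s+r+jw.$$

Then $t-w<t'\le t$, so $t'\in I$, and $X_r\in G_{t'}$ by (3.2). The integer $j$ takes at most $2\lceil2\hat H/w\rceil\le6\hat H/w$ values. Hence the event in (3.3) is covered by at most $6\hat H/w$ events of the form

$$\{X_{t'-s-jw}\in G_{t'}\text{ for some }t'\in I\}.$$

By stationarity, each of these has the probability that we wish to bound.

(b) Take $J=\lceil108\hat H/w\rceil$ blocks of $3\hat H$ epochs, separated by gaps of $\hat\tau$ epochs, the first starting at $2\hat\tau$. They lie in $\{0,\dots,n\}$. Let $E_l$ be the event of part (a) for block $l$, and let $Z$ count the events that occur. For the stationary chain, $\mu=EZ\ge9$. The Markov property gives

$$\Pr(E_l\cap E_{l'})\le\Pr(E_l)\big(\Pr(E_{l'})+2^{-(l'-l)}\big),\qquad l<l'.$$

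Thus $EZ^2\le\mu^2+3\mu$, and $\Pr(Z>0)\ge\mu^2/EZ^2\ge\frac34$.

Now start the chain at any state $i$. Its distribution at epoch $2\hat\tau$ is within $\frac14$ of the stationary one. So with probability at least $\frac12$ we have $X_t\in G_t$ for some $t\le n$. By (3.1), $u_t(X_t)$ is a nonnegative supermartingale. Stopping at the first such epoch, or at $n$, yields $u_0(i)\ge\frac12\cdot\frac14$. ∎

Define

$$T(H,\tau^*)=\beta\,\theta^{-1/3}\big[H(H+\sigma)\big]^{2/3},\qquad\sigma=\min\{\tau^*,H^2/\theta\}. \tag{3.4}$$

THEOREM 3.2. *Consider a unichain problem, any $\theta\in(0,1)$ and any $v(0)$, and let $T=T(H,\tau^*)$.*

(a) *$\operatorname{sp}e(n)\le2^{-\lfloor n/(10^5T)\rfloor}\operatorname{sp}e(0)$ for all $n$.*

(b) *$T\le8\beta\theta^{-1/3}\tau^{4/3}$.*

(c) *Any policy $f$ attaining the maxima in $Qv(n)$ has $g(f)\ge g^*-\operatorname{sp}e(n)$.*

PROOF. (a) Let $n=\lceil6000T\rceil$. Since $(\frac78)^6<\frac12$ and $12n\le10^5T$, it suffices to show that $\operatorname{sp}e(2n)\le\frac78\operatorname{sp}e(0)$. After adding a constant to $e(0)$ and scaling $e(0)$ and $b$ together, we may assume $\min e(0)=0$ and $\max e(0)=1$.

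If $\tau^*>H^2/\theta$, then $T\ge\beta H^2/\theta$. Lemma 2.2 parts (a) and (b) give $\operatorname{sp}e(n)\le2H(\beta/(\pi\theta n))^{1/2}<\frac78$.

Let $\tau^*\le H^2/\theta$, and put $u_t=e(2n-t)$ for $0\le t\le n$. We may assume $\max u_0>\frac78$. Condition (3.1) follows from (2.3), since $b\le0$ and $b(f^*)=0$. By lemma 2.2 part (a), $\|u_t-u_{t+1}\|\le(\pi\theta\beta n)^{-1/2}$. Hence (3.2) holds with

$$w=\min\big\{\hat H,\ \lceil\tfrac14(\pi\theta\beta n)^{1/2}\rceil\big\}.$$

We have $\hat H\le2\beta H$ and $\hat\tau+3\hat H\le42\beta(H+\tau^*)$. Also $\beta(H+\tau^*)\le2^{1/3}T$, because $H+\tau^*\le2H^2/\theta$. Therefore

$$\begin{aligned}110\,\frac{\hat H}{w}(\hat\tau+3\hat H)&\le4620\,\beta(H+\tau^*)\max\Big\{1,\ 8H\Big(\frac{\beta}{\pi\theta n}\Big)^{1/2}\Big\}\\&\le4620\max\Big\{2^{1/3}T,\ \frac{8T^{3/2}}{(\pi n)^{1/2}}\Big\}\le n.\end{aligned}$$

Lemma 3.1 part (b) gives $\min e(2n)\ge\frac18$, as required.

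(b) Use lemma 2.1 part (c) and $20^{2/3}<8$.

(c) Multiply $b(f)+P(f)e(n)=\bar Qe(n)\ge(\min e(n))\mathbf 1$ by the stationary distribution of $P(f)$. ∎

**4. A slowly decaying wave.** Fix an even integer $L=2M\ge6$, an integer $m\ge2$ and $r\in[0,1)$. Put $p=1/m$. Let $\xi$ have the geometric distribution

$$\Pr(\xi=s)=(1-r)r^{s-1},\qquad s=1,2,\dots .$$

EXAMPLE 1. The states are the unordered sets $\{x,y\}$ of one or two *tokens* on the cycle $\mathbb Z_L$, with $x=y$ allowed. An action is the choice of one token to keep. The kept token $x$ advances to $x+\xi$. With probability $1-p$, the next state is $\{x+\xi\}$. With probability $p$, a uniformly distributed token $z$ is *offered*, and the next state is $\{x+\xi,z\}$. All draws are independent and all rewards are zero. Thus $g^*=0$, and we take $v^*=0$.

The state does not record which token is the old one. This forces every stationary policy to mix.

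LEMMA 4.1. *If $m\ge2L(1-r)$, then $P(f)$ is irreducible and $\tau(P(f))\le2^{24}m$ for all $f\in S_R$.*

PROOF. Let $\alpha(y,z)$ be the probability that $f$ keeps $z$ in state $\{y,z\}$, with the convention $\alpha(y,y)=\frac12$. Then $\alpha(y,z)+\alpha(z,y)=1$. Consequently

$$\nu(d)=\frac2{L^2}\sum_y\alpha(y,y+d)$$

is a probability distribution on $\mathbb Z_L$ with $\nu(d)+\nu(-d)=2/L$.

Its Fourier coefficients satisfy $\hat\nu(-j)=-\hat\nu(j)$ for $j\ne0$. In particular $\hat\nu(M)=0$. Parseval's identity and $\nu\le2/L$ give $\sum_{j\ne0}|\hat\nu(j)|^2\le1$. The nonzero terms occur in equal pairs, so each is at most $\frac12$, and $\sum_{j\ne0}|\hat\nu(j)|^4\le\frac12$. By Fourier inversion, the fourfold convolution satisfies

$$\nu^{*4}(d)\ge1/(2L)\quad\text{for all }d. \tag{4.1}$$

Let $x_t$ be the token kept at epoch $t$. These tokens form a Markov chain. Let $S_t$ be the sum of the first $t$ advances. The $S_t$ are the success epochs of Bernoulli trials with success probability $1-r$, so

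$$\Pr(S_m\le L)\le L(1-r)/m\le\tfrac12.$$

Fix $x_0$ and condition on $S_m=s>L$. Then $\{S_1,\dots,S_{m-1}\}$ is a uniformly distributed $(m-1)$-subset of $\{1,\dots,s-1\}$. For each $y\in\mathbb Z_L$, the expected number of $t\in\{1,\dots,m-1\}$ with $x_0+S_t\equiv y$ is therefore at least

$$\Big\lfloor\frac{s-1}L\Big\rfloor\frac{m-1}{s-1}\ge\frac{m-1}{2L}.$$

Consider the event that exactly one token is offered in the first $m$ transitions, that it lies at offset $d$ from the old token, and that it is kept. Its conditional probability is at least

$$p(1-p)^{m-1}\,\frac{m-1}{2L}\sum_y\frac{\alpha(y,y+d)}L=\frac{(1-p)^m}4\,\nu(d)\ge\frac{\nu(d)}{16}.$$

On this event $x_m=x_0+s+d$. Hence the distribution of $x_m-x_0$ dominates $\frac1{32}\gamma*\nu$, where $\gamma$ is the distribution of $S_m$ modulo $L$ given $S_m>L$. This measure does not depend on $x_0$, so (4.1) gives

$$\Pr(x_{4m}=y\mid x_0)\ge2^{-21}/L\quad\text{for all }x_0,y.$$

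The token chain thus has mixing time at most $2^{23}m$. The distribution of the next state depends only on the kept token, and every state can follow some token. Both assertions follow. ∎

Now let $0<r<1$ and $a=r/(1-r)$, so that $\xi$ has variance $a(1+a)$. Let $\xi'$ be an independent copy of $\xi$. For functions $\psi$ on $\mathbb Z_L$, define

$$\Phi\psi(x)=(1-p)\psi(x)+\frac pL\sum_z\max\{\psi(x),\psi(z)\},\qquad\Gamma\psi(x)=E\,\psi(x+\xi-\xi').$$

The operator $\Gamma\Phi$ is nonlinear, but it acts linearly on even functions that decrease away from the origin.

LEMMA 4.2. *There are a nonconstant $\psi$ and a number $\lambda\in(0,1)$ with $\Gamma\Phi\psi=\lambda\psi$. The number $\lambda$ depends continuously on $r$, and*

$$1-\lambda\le\frac{\pi^2a(1+a)}{w^2}+\frac{2pw}L\qquad\text{for all integers }2\le w\le M-1. \tag{4.2}$$

PROOF. An even function $\psi$ is determined, up to an additive constant, by its decrements $c_x=\psi(x)-\psi(x+1)$, $0\le x<M$. Indeed, it equals a constant plus $\sum_yc_y1_{[-y,y]}$.

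Suppose $c\ge0$. The difference $\max\{\psi(x),\psi(z)\}-\max\{\psi(x+1),\psi(z)\}$ is zero for the $2x+1$ points $z\in[-x,x]$, and is $c_x$ for all others. So $\Phi\psi$ is even and has decrements $Dc$, where

$$D=\operatorname{diag}\big(1-p(2x+1)/L\big)_{0\le x<M}.$$

Let $\kappa(s)=\Pr(\xi-\xi'\equiv s\bmod L)$. Applying $\Gamma$ to $1_{[-y,y]}$ shows that $\Gamma$ acts on decrements by the symmetric matrix

$$B_{xy}=\kappa(x-y)-\kappa(x+y+1),\qquad0\le x,y<M.$$

For $0\le s\le L$, the probability $\kappa(s)$ is proportional to $r^s+r^{L-s}$. Since $|x-y|<x+y+1<L-|x-y|$, all entries of $B$ are positive.

Let $\lambda>0$ be the Perron root of $BD$, which is continuous in $r$. Let $\psi$ be an even function whose decrements form a positive Perron vector. Then $\Gamma\Phi\psi-\lambda\psi$ is constant. Since $BD$ is similar to $D^{1/2}BD^{1/2}$,

$$\lambda=\max_{u\ne0}\frac{\langle u,Bu\rangle}{\langle u,D^{-1}u\rangle}. \tag{4.3}$$

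Extend $u$ to a function $F$ on $\mathbb Z_L$ by $F(x)=u_x$ and $F(-1-x)=-u_x$. Then $\langle F,F\rangle=2\langle u,u\rangle$ and $\langle F,\Gamma F\rangle=2\langle u,Bu\rangle$. With $\|\cdot\|_2$ the Euclidean norm,

$$\begin{aligned}0\le\langle F,F\rangle-\langle F,\Gamma F\rangle&=\tfrac12E\|F(\cdot+\xi-\xi')-F\|_2^2\\&\le a(1+a)\,\|F(\cdot+1)-F\|_2^2.\end{aligned} \tag{4.4}$$

The left inequality and $D_{xx}<1$ give $\lambda<1$. As $\Gamma\Phi$ commutes with the addition of constants, we can therefore shift $\psi$ so that $\Gamma\Phi\psi=\lambda\psi$.

Finally, take $u_x=\sin(\pi x/w)$ for $0\le x\le w$, and $u_x=0$ otherwise. Then

$$\|F(\cdot+1)-F\|_2^2=4\sin^2\Big(\frac\pi{2w}\Big)\|F\|_2^2\le\frac{\pi^2}{w^2}\|F\|_2^2,$$

and $D_{xx}\ge1-2pw/L$ on the support of $u$. Now (4.2) follows from (4.3) and (4.4). ∎

We shall also need a variant with $\tau^*=1$.

EXAMPLE 2. Add the state $\emptyset$ to example 1, and give every state the action *discard*, with reward zero. This is the only action at $\emptyset$. It leads to $\emptyset$ with probability $1-p$, and to a uniformly distributed one-token state with probability $p$. The policy that always discards is maximal gain and has identical rows, so $\tau^*=1$.

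THEOREM 4.3 (TRAVELLING WAVE). *Fix $\theta\in(0,1)$ and integers $\ell\ge64$ and $m\ge16\ell$. Let $L$ be the even integer in $[\beta\ell,\beta\ell+2)$, and put*

$$\eta=\frac{42\,\theta^{1/3}}{(\ell m)^{2/3}}+\frac4{\ell m}+\frac{640\,\theta}{\ell^2}. \tag{4.5}$$

*Then $\eta<\frac12$, and $r$ can be chosen so that the following statements hold.*

(a) *In example 1 there are a nonconstant $v(0)$ and a $\rho\in(\frac12,1)$ with*

$$\operatorname{sp}v(n)=\rho^n\operatorname{sp}v(0)\ \text{ for all }n,\qquad1-\rho\le(1-\theta)\eta. \tag{4.6}$$

(b) *Example 1 has $\tau\le2^{24}m$ and $H\le13\ell$.*

(c) *Example 2 has $H\le20m$. If $m=16\ell$ and $\ell$ exceeds an absolute constant, part (a) holds for example 2 as well.*

PROOF. (a) The inequality $\eta<\frac12$ follows from $\ell\ge64$ and $\ell m\ge2^{16}$. Let $a=r/(1-r)$ range over $[\theta\beta,2\theta\beta]$. Then $\beta\le1+a\le2\beta$, so

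$$a(1+a)\le4\theta\beta^2,\qquad\ell/2\le L(1-r)\le\ell+2. \tag{4.7}$$

Put $W=\min\{(\theta\ell m)^{1/3},\ell/4\}$ and $w=\lceil\beta W\rceil+1$. Then $2\le w\le M-1$, and (4.2) gives

$$1-\lambda\le\frac{40\theta}{W^2}+\frac{2(W+2)}{\ell m}\le\eta.$$

Hence $\frac12<\lambda<1$ on the whole range of $a$. By continuity we can choose $a$ with $\lambda a=\theta\beta$. With $\rho=\theta+(1-\theta)\lambda$, this choice means that

$$\rho r=\theta,\qquad\rho(1-r)=(1-\theta)\lambda. \tag{4.8}$$

Take $\psi$ from lemma 4.2, and define a function on the states by

$$\varphi(x,y)=E\max\{\psi(x-\xi'),\psi(y-\xi')\}.$$

Conditioning on whether $\xi'=1$ gives

$$\varphi(x+1,y+1)=r\varphi(x,y)+(1-r)\max\{\psi(x),\psi(y)\}. \tag{4.9}$$

In particular $\varphi$ is nonconstant, because $\psi$ is.

If token $x$ is kept, the expected value of $\varphi$ at the next state is

$$E\big[(1-p)\psi(x+\xi-\xi')+p\max\{\psi(x+\xi-\xi'),\psi(z-\xi')\}\big]=\Gamma\Phi\psi(x)=\lambda\psi(x), \tag{4.10}$$

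since $z-\xi'$ is uniform and independent of $(\xi,\xi')$. Thus $Q\varphi(x,y)=\lambda\max\{\psi(x),\psi(y)\}$. By (4.8) and (4.9),

$$\theta\varphi(x,y)+(1-\theta)Q\varphi(x,y)=\rho\,\varphi(x+1,y+1).$$

The operator $Q$ is positively homogeneous and commutes with rotations. For $v(0)=\varphi$ we obtain

$$v(n)_{\{x,y\}}=\rho^n\varphi(x+n,y+n), \tag{4.11}$$

which proves (4.6).

(b) The bound on $\tau$ follows from lemma 4.1 and (4.7). For any set of states, either it or its complement contains at least half of the one-token states. So it suffices to bound $h(U)$ for sets $U$ with this property.

Fix a policy and an initial state, and let $x$ be the first token kept. The process enters $U$ within $5\ell$ transitions unless one of the following occurs:

(1) a token is offered during these transitions, which has probability at most $5\ell/m\le\frac5{16}$;

(2) more than $5\ell$ of the sums $S_t$ lie in $\{1,\dots,L\}$, which has probability at most $(\ell+2)/(5\ell)\le\frac14$;

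(3) no $S_t\in\{1,\dots,L\}$ has $\{x+S_t\}\in U$, which has probability at most $r^{L/2}\le e^{-\ell/4}$.

The probability of entering $U$ is therefore more than $\frac25$, and $h(U)\le13\ell$.

(c) Let $U$ be as in part (b). The same argument shows that, with probability more than $\frac25$, the process either enters $U$ or discards within $5\ell$ transitions. From a discard onward, a token appears within $m$ transitions with probability at least $\frac12$, and it is uniformly distributed. So $U$ is entered within $5\ell+m\le2m$ transitions with probability at least $\frac1{10}$. This gives $H\le20m$.

If $m=16\ell$, then $\eta=O(\ell^{-4/3})$, so $\lambda>1-p$ for large $\ell$. Let $\bar\psi$ be the mean of $\psi$, and put

$$\varphi(\emptyset)=\frac{p\bar\psi}{\lambda-1+p}.$$

Discarding has value $(1-p)\varphi(\emptyset)+p\bar\psi=\lambda\varphi(\emptyset)$. Moreover,

$$\lambda\min\psi=\min\Gamma\Phi\psi\ge(1-p)\min\psi+p\bar\psi,$$

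so $\min\psi\ge\varphi(\emptyset)$. By (4.10), discarding is never better than keeping a token. Hence (4.11) remains valid, with $v(n)_\emptyset=\rho^n\varphi(\emptyset)$. ∎

REMARK 1. Damping delays information by a geometrically distributed number of iterations. The advance $\xi$ is tuned to mirror this delay. The kernel $\Gamma$ is then symmetric, which is why an exact wave exists for every $\theta$.

**5. The worst-case behavior of $v(n)$.** For a class of unichain problems and $0<\epsilon\le\frac12$, let $n(\epsilon)$ be the least $n$ such that

$$\operatorname{sp}(v(n)-v^*)\le\epsilon\operatorname{sp}(v(0)-v^*)$$

for every problem in the class and every $v(0)$. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants. Theorems 3.2 and 4.3 now yield the main result.

THEOREM 5.1. *There is an absolute constant $C_0$ with the following properties.*

(a) *Let $\bar\tau\ge C_0$ and $\bar\tau^{-2}\le\theta<1$. For the class of problems with $\tau\le\bar\tau$,*

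$$n(\epsilon)\asymp\frac{\bar\tau^{4/3}}{\theta^{1/3}(1-\theta)}\log\frac1\epsilon.$$

*The lower bound holds even with at most two actions per state, and with all randomized stationary policies having mixing time at most $\bar\tau$.*

(b) *Let $\bar H\ge C_0$, $1\le\bar\tau\le\infty$ and $\bar H^{-2}\le\theta<1$. For the class of problems with $H\le\bar H$ and $\tau^*\le\bar\tau$,*

$$n(\epsilon)\asymp T(\bar H,\bar\tau)\log\frac1\epsilon.$$

*In each part, a single problem and a single $v(0)$ give the lower bound for all $\epsilon$.*

PROOF. The upper bounds follow from theorem 3.2, since $T$ is nondecreasing in both arguments. For the lower bounds, $\rho>\frac12$ implies $\log(1/\rho)\le2(1-\rho)$. Any member of the class that satisfies (4.6) therefore gives

$$n(\epsilon)\ge\frac\beta{2\eta}\log\frac1\epsilon. \tag{5.1}$$

(a) Use example 1 with $\ell=\lfloor2^{-28}\bar\tau\rfloor$ and $m=16\ell$. By lemma 4.1, every $f\in S_R$ has mixing time at most $\bar\tau$. Since $\theta\bar\tau^2\ge1$, each term of (4.5) is $O(\theta^{1/3}\bar\tau^{-4/3})$.

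(b) Put $\sigma=\min\{\bar\tau,\bar H^2/\theta\}$ and $\ell=\lfloor\bar H/320\rfloor$. If $\sigma\ge2^{28}\ell$, use example 1 with $m=\lfloor2^{-24}\sigma\rfloor$. Otherwise use example 2 with $m=16\ell$. By theorem 4.3 the problem belongs to the class, and in both cases $\ell\asymp\bar H$ and $m\asymp\bar H+\sigma$.

Since $\theta\bar H^2\ge1$ and $\bar H+\sigma\le2\bar H^2/\theta$, each term of (4.5) is $O(\theta^{1/3}[\bar H(\bar H+\sigma)]^{-2/3})$. Now apply (5.1). ∎

REMARK 2. Part (b) gives (1.4). In particular, a maximal gain policy that mixes in a single step does not bring the exponent of $H$ below 4/3. Nor does very light damping help in part (a): for $\theta<\bar\tau^{-2}$, the same construction has $1-\rho=O(\bar\tau^{-2})$.

The wave of §4 depends on $\theta$. For the time needed to halve the error, one problem serves for all damping factors. This covers factors chosen adaptively, for instance by a line search on $[0,1]$.

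THEOREM 5.2. *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\bar\tau$, there are a problem with $\tau\le\bar\tau$ and a $v(0)$ with $\operatorname{sp}(v(0)-v^*)=1$ such that every scheme*

$$v(n+1)=\theta_nv(n)+(1-\theta_n)Qv(n),\qquad0\le\theta_n\le1,$$

*has $\operatorname{sp}(v(n)-v^*)>\frac12$ for all $n\le c\bar\tau^{4/3}$.*

PROOF. Use example 1 with $r=0$ and $m=2L$, where $L$ is the largest even integer not exceeding $2^{-25}\bar\tau$. Lemma 4.1 gives $\tau\le\bar\tau$. Put

$$w=\lfloor L^{2/3}/2\rfloor,\qquad A=[-w,w]\subseteq\mathbb Z_L,\qquad\omega=(2w+1)/L.$$

Let $v(0)$ be 1 at states with a token in $A$, and 0 elsewhere.

Fix the sequence $\{\theta_n\}$. Let $Z_n$ be a sum of independent Bernoulli variables with means $1-\theta_0,\dots,1-\theta_{n-1}$, and let $\chi_n(x)=\Pr(x+Z_n\in A)$. Then $\chi_n$ has mean $\omega$, and $\chi_{n+1}(x)=\theta_n\chi_n(x)+(1-\theta_n)\chi_n(x+1)$. We claim that for every state $s$,

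$$\max_{x\in s}\chi_n(x)\le v(n)_s\le\sum_{x\in s}\chi_n(x)+np\omega. \tag{5.2}$$

This is clear for $n=0$. If it holds for $n$, the value of keeping $x$ lies between $\chi_n(x+1)$ and $\chi_n(x+1)+(n+1)p\omega$, which gives (5.2) for $n+1$.

Let $n\le w^2$, and let $-x$ be an integer nearest to $EZ_n$. Chebyshev's inequality gives $\chi_n(x)\ge1-n/(2w+1)^2>\frac34$, so $\max v(n)>\frac34$. Averaging (5.2) over the one-token states gives

$$\min v(n)\le(1+np)\omega\le\frac{3w}L+\frac{3w^3}{2L^2}\le\frac14\qquad\text{for }L\ge24^3.$$

Finally, $w^2\asymp\bar\tau^{4/3}$. ∎

In example 1 all policies are maximal gain. The next result shows that order (1.3) iterations are also needed to locate a nearly optimal policy, even when the maximal gain policy is unique. Theorem 3.2 gives the matching upper bound.

THEOREM 5.3. *There is an absolute constant $c>0$ with the following property. Let $\bar\tau$ and $\theta$ be as in theorem 5.1 part (a), and let $\epsilon$ be sufficiently small, depending on $\bar\tau$ and $\theta$. There are a problem with $\tau\le\bar\tau$, rewards in $[-1,0]$ and a unique maximal gain policy, and a $v(0)$ with $\operatorname{sp}(v(0)-v^*)=1$, such that*

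$$g(f)<g^*-\epsilon$$

*for every $f\in S_P$ attaining the maxima in $Qv(n)$ and every $n\le c\,\beta\theta^{-1/3}\bar\tau^{4/3}\log(1/\epsilon)$.*

PROOF. Take the problem and the wave from theorem 5.1 part (a), scaled so that $\operatorname{sp}\varphi=1$. By lemma 4.1, the stationary probabilities of all states under all pure policies have a positive minimum $\pi_0$. Put $\zeta=2\epsilon/\pi_0$.

In each two-token state, give one of the actions the reward $-\zeta$. In the states $\{x,x+1\}$, let this be the action that keeps $x$. We still have $g^*=0$ and $v^*=0$, and only the policy that avoids all penalties is maximal gain. The new iterates $v'(n)$ satisfy

$$v(n)-n\zeta\mathbf 1\le v'(n)\le v(n).$$

Consider iteration $n$ and the state $\{-n,-n+1\}$. By (4.10) and (4.11), the value of the penalized action exceeds that of the other action by at least

$$\lambda\rho^n(\psi(0)-\psi(1))-(n+1)\zeta,$$

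where $\psi(0)>\psi(1)$. For $n\le\log(1/\epsilon)/(2\log(1/\rho))$, we have $\rho^n\ge\epsilon^{1/2}$, while $(n+1)\zeta$ is at most a constant, independent of $\epsilon$, times $\epsilon\log(1/\epsilon)$. So the expression is positive when $\epsilon$ is small.

Every maximizing policy then uses a penalized action and has gain at most $-\zeta\pi_0=-2\epsilon$. The stated range of $n$ follows from the bound on $\log(1/\rho)$ in the proof of theorem 5.1. ∎

REMARK 3. The exponent 4/3 belongs to damping, and other schemes can do better. Lee and Ryu [5, corollary 2] show that their anchored iteration has residual at most $8\|v(0)-v^*\|/(n+1)$ in the unichain case. By lemma 2.2 part (b), it halves the error in $O(H)=O(\tau)$ steps. Theorem 5.2 therefore separates anchoring from every damping schedule by a factor of order $\tau^{1/3}$ in the worst-case halving time.
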